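# The Price of Unit-Specific Calibration in Conformal Selection: Worst-Case FDR and Optimal Power

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far the Neyman–Pearson selection method of Qin, Liu, Li and Huang (2025) can be improved when outcome thresholds vary across test units. Their method calibrates one critical value per unit. It controls the false discovery rate (FDR) as the calibration size $n$ grows with the test size $m$ fixed. We show that, with an offset $\delta$ in its error function, its worst-case FDR exceeds the target $a$ by the exact order

$$
\min\left\{1,\ \frac{\log\{1+(1+\delta)\sqrt{m/n}\}}{1+\delta}\right\},
$$

provided that $m$ is at least a fixed positive power of $n$ and $\delta=o(\sqrt{n\log n})$. The lower bound holds under correct specification. For fixed $\delta$ and $m/n\to\infty$, a Gaussian model with one covariate already gives an FDR arbitrarily close to one.

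We then consider all rules that decide on each unit from the ranks and labels at its own threshold, and that control the FDR for every distribution and working model. We find their maximal limiting power in a two-level model with rare qualified units. Suppose the predictor is perfect, the qualified fraction is $b\to0$, and $nb,mb\to\infty$. For $a\le1/2$, full power is then attainable exactly when the limit of $\log(mb)/(nb)$ is at most $a/(1-a)$. A rule that pools the thresholds attains full power without this requirement.

## 1 Introduction

Conformal selection uses labeled calibration data to identify test units whose unobserved outcomes exceed given thresholds. Jin and Candès (2023) control the FDR in this problem by applying the Benjamini–Hochberg procedure to conformal p-values. Qin et al. (2025) instead rank the units by a likelihood ratio and take the largest critical value whose empirical false discovery proportion (FDP) meets the target.

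When thresholds vary, so may the likelihood-ratio ranking. Algorithm 2 of Qin et al. therefore repeats the calibration for every unit. Their Theorem 4 gives asymptotic FDR control for fixed $m$, and their Theorem 5 concerns optimality among unit-specific rules. For finite samples they add an offset $\delta$ to the error count, following Barber and Candès (2015), and suggest $\delta\in\{0.5,1\}$. Their simulations take $m$ as large as $n$, and in screening applications $m$ is often much larger. It is thus natural to ask whether the guarantee extends to growing $m$, and whether a better unit-specific rule exists if it does not.

The closest positive results concern one critical value shared by all test units. Solomon et al. (2026, Theorem H.1) bound the excess error of such a rule, under regularity assumptions, by $O(\sqrt{\log n/n})$ plus a training error, for every $m$. Angelopoulos (2026) studies a single empirical critical value through algorithmic stability. Efron (2008) and Cai and Sun (2009) compare separate and pooled analyses of groups of hypotheses.

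Related lower bounds address other questions. Cieślak and Czyżewski (2026) find the sample size needed to refute that some rule in a menu is feasible. Li and Yang (2026) show that per-question tuning cannot adapt in a recalibration problem. Nie and Wu (2023) characterize optimal FDR control when the distribution is known. To our knowledge, neither the worst-case FDR nor the optimal power of unit-specific calibration has been determined.

We make three contributions.

1. **Worst-Case FDR.** For $m\ge n^\gamma$ and $\delta=o(\sqrt{n\log n})$, we obtain the exact order of the excess FDR jointly in $n$, $m$ and $\delta$. With a fixed offset, control is uniform over distributions if and only if $m=o(n)$. When $m$ grows polynomially in $n$, finite-sample control needs an offset of order $\sqrt{n\log n}$.

2. **Failure in a Regular Model.** For any fixed offset and any positive limit of $m/n$, FDR control fails in some fixed, correctly specified Gaussian model with one covariate.

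3. **A Limit for All Rank-Based Unit-Specific Rules.** In a two-level model with rare qualified units, we find the largest limiting power compatible with distribution-free FDR control. The limit depends on the logarithm of the expected number of discoveries. Pooling across thresholds removes this dependence.

Section 2 reviews the procedure and Section 3 studies its FDR. Section 4 establishes the power limit. Section 5 evaluates the bounds numerically, and Section 6 concludes. All proofs appear in the supplementary material below.

## 2 Selection With Unit-Specific Critical Values

Let $(X_i,Y_i)$, $i=1,\ldots,n+m$, be i.i.d. with law $P$. The first $n$ pairs are the calibration data, and only the covariates of the others are observed. Test unit $j$ is *null* if $Y_{n+j}\le c_j$ and *qualified* otherwise. The thresholds $c_j$ are nonrandom unless stated otherwise. For a selection set $\mathcal S$, define

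$$
\mathrm{FDR}=\mathbb E\left[\frac{\sum_{j\in\mathcal S}I(Y_{n+j}\le c_j)}{1\vee|\mathcal S|}\right],\qquad
\mathrm{Power}=\mathbb E\left[\frac{\sum_{j\in\mathcal S}I(Y_{n+j}>c_j)}{1\vee\sum_{j=1}^m I(Y_{n+j}>c_j)}\right].
$$

The target level $a\in(0,1)$ is fixed throughout.

Let $F(y\mid x)$ be a pretrained conditional distribution function, treated as fixed. It is *correctly specified* if it equals $\Pr(Y\le y\mid X=x)$. The likelihood ratio of Qin et al. is increasing in $F(c_j\mid x)$, which we call the *score* at threshold $c_j$. As in their Condition 1(iii), we exclude ties.

**Condition 1.** For every threshold $c_j$, the variable $F(c_j\mid X)$ has a continuous distribution function $G_j$.

Write

$$
U_{ij}=G_j\{F(c_j\mid X_i)\},\qquad H_{ij}=I(Y_i\le c_j),\qquad \mu_j(t)=\Pr(U_{ij}\le t,\ H_{ij}=1).
$$

Each $U_{ij}$ is uniform on $[0,1]$, and we call $H_{ij}$ a *label*. Let $V_{jk}$ be the number of nulls among the $k$ calibration units with the smallest scores at $c_j$.

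**Algorithm 1** (Algorithm 2 of Qin et al., with offset $\delta\ge0$). For each $j=1,\ldots,m$:

1. Set $K_j=\max\{1\le k\le n:\delta+V_{jk}\le ak\}$, with $K_j=0$ if the set is empty.
2. Let $t_j$ be the $K_j$th smallest of $U_{1j},\ldots,U_{nj}$, with $t_j=0$ if $K_j=0$.
3. Select unit $j$ if $U_{n+j,j}\le t_j$.

The algorithm uses only ranks, so $G_j$ need not be known. We take the largest feasible critical value, as in Section 3.1 of Qin et al.

## 3 Worst-Case FDR of Unit-Specific Calibration

### 3.1 The Exact Order of the Excess

Let $\mathrm{FDR}^*(n,m,\delta)$ be the supremum of the FDR of Algorithm 1 over all distributions, working models and thresholds satisfying Condition 1. Put

$$
r(n,m,\delta)=\min\left\{1,\ \frac{\log\{1+(1+\delta)\sqrt{m/n}\}}{1+\delta}\right\}.
$$

**Theorem 1.**

*(i) For all $n$, $m$ and $\delta\ge0$,*

$$
\mathrm{FDR}^*(n,m,\delta)\le a+\frac{10}{1-a}\,r(n,m,\delta).
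$$

*(ii) There is a constant $c(a)>0$ with the following property. If $m\ge n^\gamma$ for a fixed $\gamma>0$ and $\delta=o(\sqrt{n\log n})$, then for all large $n$,*

$$
\mathrm{FDR}^*(n,m,\delta)\ge a+c(a)\,r(n,m,\delta).
$$

*This remains true when the supremum is restricted to correctly specified models.*

*(iii) If $\delta\ge1+\sqrt{(n/2)\log(2mn)}$, then $\mathrm{FDR}^*(n,m,\delta)\le a$.*

Part (i) is a finite-sample version of the FDR bound in Theorem 4 of Qin et al. By conditioning, it also covers random thresholds independent of the data. Part (ii) shows that only its constant can be improved in the stated range. In that range,

$$
\mathrm{FDR}^*(n,m,\delta)\to a\quad\Longleftrightarrow\quad\log(1+m/n)=o(1+\delta).
$$

For a fixed offset, the excess is of order $\min\{1,\sqrt{m/n}\}$. When $n^\gamma\le m\le n^{1/\gamma}$, parts (ii) and (iii) show that the smallest offset giving finite-sample control is of exact order $\sqrt{n\log n}$.

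The mechanism is as follows. Suppose the null probability is $a+\epsilon$. By chance, a ranking can appear feasible over its first $\epsilon^{-2}$ calibration units, so each test unit is selected with probability of order $1/(n\epsilon^2)$. If the ranking changes with the threshold, these chances accumulate. A selection becomes likely once $\epsilon$ is as small as $\sqrt{m/n}$.

### 3.2 Failure Under a Fixed Gaussian Model

The distributions in Theorem 1(ii) change with $n$. We now give a fixed example. For $a<p<p'<1$, define $z_0$ and $\zeta>0$ by $\Phi(z_0)=p$ and $\Phi(z_0+3\zeta)=p'$. Let

$$
X\sim U[0,1],\qquad
Y\mid X=x\ \sim\ N\left(-\frac{z_0+\zeta x^2}{\zeta(3-2x)},\ \frac1{\zeta^2(3-2x)^2}\right).
\tag{1}
$$

Draw the thresholds independently from $U[0,1]$, as in Scenario 2 of Qin et al. The true conditional distribution function satisfies

$$
F(c\mid x)=\Phi\left[z_0+\zeta\{(x-c)^2+3c-c^2\}\right]\in[p,p'],\qquad x,c\in[0,1].
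\tag{2}
$$

Thus the ranking at threshold $c$ is by distance from $c$, and no region meets the target level.

For i.i.d. Bernoulli$(p')$ variables $B_1,B_2,\ldots$, let $K_\infty$ be the last $k$ with $\delta+\sum_{i\le k}B_i\le ak$, or zero if there is none. Write $\kappa(p')=\mathbb EK_\infty$.

**Theorem 2.** *Fix $\delta\ge0$, and apply Algorithm 1 to model (1) with the correctly specified $F$. If $n\to\infty$ and $m/n\to\rho\in(0,\infty]$, then*

$$
\liminf\mathrm{FDR}\ge p\left[1-\exp\{-\rho\,\kappa(p')\}\right].
$$

*For every $\rho>0$, the right side exceeds $a$ for some $p$ and $p'$. For $\rho=\infty$ it equals $p$, which can be any number in $(a,1)$.*

This example departs from the setting of Theorem 4 of Qin et al. only in that $m$ grows with $n$. Their theorem, which fixes $m$, is not contradicted.

## 4 Optimal Power of Unit-Specific Rules

### 4.1 The Power Limit

A large offset restores validity at some cost in power. We next ask how much of that cost any unit-specific rule must pay.

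Call a rule *rank-based and unit-specific* if its decision on unit $j$ is a function of:

- the labels $H_{1j},\ldots,H_{nj}$;
- the ranks of $U_{1j},\ldots,U_{nj},U_{n+j,j}$;
- an independent variable $\xi\sim U[0,1]$ shared by all units.

The function may depend on $j$, $n$, $m$, $a$, the thresholds, and the parameters $b$ and $q$ below. This class contains Algorithm 1 with any offset and any nonrandom level. It also contains rules that use binomial confidence bounds at chosen ranks, with or without a multiplicity correction.

Call a rule *valid* if, at the given thresholds, its FDR is at most $a$ for every $P$ and $F$ satisfying Condition 1. We evaluate power in the following model.

**Condition 2.** The thresholds are distinct. For a fixed $q\in[0,a)$,

$$
\Pr(H_{ij}=1\mid U_{ij}=u)=
\begin{cases}q,&u\le b_j,\\ 1,&u>b_j.\end{cases}
$$

As $n\to\infty$, there is a sequence $b\to0$ such that $\max_j|b_j/b-1|\to0$ and

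$$
nb\to\infty,\qquad mb\to\infty,\qquad \frac{\log(mb)}{nb}\to\lambda\in[0,\infty].
$$

For example, let $X$ be uniform and let $Y=XB$ for an independent Bernoulli$(1-q)$ variable $B$. Take $c_j=1-b_j$ and rank the units by decreasing $X$. The case $q=0$ is a perfect predictor. Under Condition 2, the oracle that selects $\{j:U_{n+j,j}\le b_j\}$ has FDR at most $q$ and limiting power one.

With the convention $0\log0=0$, define

$$
\mathcal I(\nu)=
\begin{cases}
\nu-q+q\log(q/\nu),&q\le\nu\le1,\\
1-q+q\log q+(1-q)\log\nu,&\nu>1.
\end{cases}
$$

This function increases continuously from $0$ to $\infty$. Let $\nu_\lambda$ solve $\mathcal I(\nu_\lambda)=\lambda$. Set $p_\lambda=\nu_\lambda/(1-q+\nu_\lambda)$, with $p_\infty=1$.

**Theorem 3.** *Under Conditions 1 and 2, the supremum of the power over all valid rank-based unit-specific rules converges to*

$$
\min\{1,\ a/p_\lambda\}.
$$

*In particular, for $q=0$ the limit is*

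$$
\begin{cases}
\min\{1,\ a(1+1/\lambda)\},&0\le\lambda\le1,\\
\min\{1,\ a(1+e^{1-\lambda})\},&\lambda>1,
\end{cases}
$$

*where $1/0=\infty$.*

The number $p_\lambda$ is the smallest error rate that can be certified from the data at one threshold. Any lower claim is defeated by a distribution under which a few of the $m$ rankings look equally good by chance. The relevant multiplicity is $mb$ rather than $m$, because a misleading ranking causes harm only if its own test unit falls near the top.

When $p_\lambda>a$, our rule attains the limit by abstaining entirely with probability about $1-a/p_\lambda$. This use of randomization is familiar from Nie and Wu (2023). The proof also shows that, when $p_\lambda>a$, a rule in this class has vanishing power if $\Pr(\mathrm{FDP}>a)$ tends to zero uniformly over $P$ and $F$.

### 4.2 Pooling Across Thresholds

The loss in Theorem 3 comes from treating the units separately. The following rule uses the same ranks and labels, but combines them across thresholds.

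**Algorithm 2** (pooled selection).

1. Set $k=\lfloor nb\rfloor$, and let $t_j$ be the $(k+1)$th smallest of $U_{1j},\ldots,U_{nj}$.
2. If $(mk)^{-1}\sum_jV_{jk}\le(q+a)/2$, select $\{j:U_{n+j,j}\le t_j\}$. Otherwise select nothing.

**Theorem 4.** *Let $q\in[0,a)$, $b\to0$, $nb\to\infty$ and $mb\to\infty$. Algorithm 2 is valid for all large $n$. Under Conditions 1 and 2, its power tends to one for every $\lambda\in[0,\infty]$.*

Algorithm 2 is tuned to $b$ and $q$, and the rules in Theorem 3 are allowed the same tuning. For $\lambda=\infty$, pooling therefore raises the best limiting power from $a$ to one.

## 5 Numerical Illustration

The numbers below are evaluations of the asymptotic formulas at $a=0.1$. They are not simulation results.

Let $k_0=\max\{1,\lceil\delta/a\rceil\}$. Considering only initial runs without nulls gives

$$
\kappa(p')\ge(1-p')^{k_0}\{k_0+(1-p')/p'\}.
$$

By Theorem 2, with $p$ close to $p'$, the limiting FDR in model (1) is at least the following. The value of $p'$ is in parentheses.

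| | $\delta=0$ | $\delta=0.5$ | $\delta=1$ |
|---|---|---|---|
| $m=n$ | 0.31 (0.5) | 0.21 (0.3) | 0.15 (0.2) |
| $m=100n$ | 0.94 (0.95) | 0.59 (0.6) | 0.42 (0.45) |

For a perfect predictor, Theorem 3 gives the following maximal powers. The pooled rule has limiting power one in every column.

| $\lambda$ | $\le1/9$ | $1/4$ | $1/2$ | $1$ | $2$ | $\infty$ |
|---|---|---|---|---|---|---|
| Power | 1 | 0.50 | 0.30 | 0.20 | 0.14 | 0.10 |

Full power thus requires about $9\log(mb)$ qualified calibration units.

## 6 Concluding Remarks

Unit-specific calibration creates a multiplicity problem that is invisible when $m$ is fixed. Theorem 1 gives the order of its effect on the procedure of Qin et al. Theorem 3 gives its exact cost in power, under Condition 2, for the whole class of rank-based unit-specific rules.

The results have some limits. The constants in Theorem 1 are not sharp. The least favorable distributions use rankings that change with the threshold, which does not happen under a location-shift working model. The converse in Theorem 3 uses validity under misspecification. It also does not cover rules that use the numerical values of $F$, such as the quantile-grid procedure of Qin et al. The optimal power of those rules remains open.

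## Supplementary Material

### S1. Two Lemmas

**Lemma 1.** *Suppose unit $j$ is selected when $U_{n+j,j}\le t_j$, where the $t_j\in[0,1]$ are independent of the test data. For every $\theta\ge0$, the FDR conditional on $t_1,\ldots,t_m$ is at most*

$$
\theta+\sum_j\{\mu_j(t_j)-\theta t_j\}_+.
$$

*Proof.* Condition on the $t_j$, and put $g_j=\mathbb E\{1/(1+|\mathcal S\setminus\{j\}|)\}\le1$. The test units are independent, so the FDR equals $\sum_j\mu_j(t_j)g_j$. For the same reason, $\sum_jt_jg_j=\Pr(\mathcal S\ne\varnothing)\le1$. The claim follows. ∎

**Lemma 2.** *For Algorithm 1, every $j$ and every $\epsilon>0$,*

$$
\mathbb E\{\mu_j(t_j)-(a+2\epsilon)t_j\}_+\le\frac3{n\epsilon}\exp\{-(1-a)\delta\epsilon/2\}.
$$

The proof follows the reverse-martingale approach of Storey, Taylor and Siegmund (2004) and Barber and Candès (2015). We combine it with the method of mixtures (Robbins, 1970).

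*Proof.* Drop the index $j$, and write $T=t_j$ and $\bar\mu(t)=t-\mu(t)$. We may assume $\theta=a+\epsilon<1$. Set

$$
w=\frac{a(1-\theta)}{\theta(1-a)},\qquad\text{so that}\qquad 1-w=\frac{\epsilon}{\theta(1-a)}.
$$

*Step 1: a supermartingale.* Let $V(t)$ and $A(t)$ count the null and qualified calibration units with $U_i<t$. For $h\in(0,1)$, define

$$
Z_h(t)=I\{\mu(t)>h\}\left\{1-\frac h{\mu(t)}\right\}^{V(t)}\left\{1+\frac{wh}{\bar\mu(t)}\right\}^{A(t)}.
$$

If $\bar\mu(t)=0$, then $A(t)=0$ almost surely and the last factor is read as one.

Let $\mathcal G_t$ be generated by all labels, the set $\{i:U_i<t\}$, and the values of the remaining $U_i$. Given $\mathcal G_t$, the units below $t$ fall below $s<t$ independently. The probability is $\mu(s)/\mu(t)$ for a null unit and $\bar\mu(s)/\bar\mu(t)$ for a qualified unit. Taking expectations one unit at a time gives $\mathbb E\{Z_h(s)\mid\mathcal G_t\}\le Z_h(t)$.

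Thus $Z_h$ is a nonnegative supermartingale in reversed time, with paths that are right-continuous in that direction. Moreover, $\{T\ge t\}\in\mathcal G_t$ and $\mathbb EZ_h(1)\le\{1-(1-w)h\}^n$. Optional stopping and integration over $h$ yield

$$
\mathbb E\int_0^1Z_h(T)\,dh\le\frac1{(n+1)(1-w)}\le\frac{1-a}{n\epsilon}.
\tag{3}
$$

*Step 2: its value at $T$.* Suppose $T>0$ and $\bar p=\mu(T)/T>\theta$. With $R=K-1$, we have $V(T)+A(T)=R$ and $V(T)\le aR+a-\delta$.

Put $h=s\mu(T)$ and $y=a\bar p/\{\theta(1-a)\}$. Since $\bar p>\theta$, the last factor of $Z_h(T)$ is at least $(1+ys)^{A(T)}$. Hence, for $0<s<1$,

$$
Z_h(T)\ge e^{R\psi(s)}\left(\frac{1+ys}{1-s}\right)^{\delta-a},\qquad
\psi(s)=a\log(1-s)+(1-a)\log(1+ys).
$$

Differentiation shows that $\psi$ increases from zero on $[0,s_0]$, where $s_0=(1-a)(1-\theta/\bar p)$. On this interval, $1-s\ge a$ and $ys\le1$. Therefore $Z_h(T)\ge(a/2)^ae^{\delta s}\ge e^{\delta s}/3$.

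By Jensen's inequality and $s_0\ge(1-a)(\bar p-\theta)$,

$$
\int_0^1Z_h(T)\,dh\ge\frac{\mu(T)s_0}3e^{\delta s_0/2}
\ge\frac{1-a}3\,T(\bar p-\theta)\,e^{(1-a)\delta(\bar p-\theta)/2}.
$$

Apply this on the event $\bar p>a+2\epsilon$ and use (3). ∎

### S2. Proof of Theorem 1

Write $d=1+\delta$, $x=d\sqrt{m/n}$ and $L=d^{-1}\log(1+x)$. Then $r=\min(1,L)$.

**Part (i).** Lemmas 1 and 2 give, for every $\epsilon>0$,

$$
\mathrm{FDR}\le a+2\epsilon+\frac{3m}{n\epsilon}e^{-(1-a)\delta\epsilon/2}.
$$

Take $\epsilon=4L/(1-a)$. If $\epsilon\ge1$, the claim is trivial. Otherwise $r=L$, and the exponential is at most $e^{1/2}(1+x)^{-2}$. Since $x/(1+x)\le\log(1+x)$,

$$
\frac{m}{n(1+x)^2}\le L^2\le\frac{\epsilon^2}{16}.
$$

Thus $\mathrm{FDR}\le a+2.5\epsilon$, as required.

**Part (ii).** All constants below depend only on $a$. Set $\epsilon=c_1r$, where the small constant $c_1$ is chosen in Step 2.

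The function $d\mapsto d^{-1}\log(1+d\sqrt{m/n})$ is decreasing. With $d'=\max(d,\sqrt n)=o(\sqrt{n\log n})$, this gives $L\ge\gamma\log n/(2d')$. Consequently,

$$
\eta:=\frac dn+\sqrt{\frac{\log n}n}=o(\epsilon).
\tag{4}
$$

*Step 1: the model.* Let $c_j=j$, and let $X$ be uniform on $[0,1]^m$, with coordinates $X^{(j)}$. Put $\pi_1=a-\eta$ and $\pi_j=a+\epsilon$ for $j\ge2$. For small $\zeta>0$, let $Y\in\{1,\ldots,m+1\}$ have conditional distribution function

$$
F_\zeta(j\mid X)=\pi_j+\zeta(j-1+X^{(j)})/m,\qquad j\le m.
$$

This is nondecreasing in $j$, and we use it as the working model. The ranking at $c_j$ is by $X^{(j)}$ for every $\zeta>0$.

For fixed $n$ and $m$, the law of the data converges in total variation as $\zeta\downarrow0$. In the limit, $Y$ is independent of $X$. It therefore suffices to prove $\mathrm{FDR}\ge a+0.3\epsilon$ under this limiting law, with the same rankings. A small positive $\zeta$ then gives $\mathrm{FDR}\ge a+\epsilon/4$ under correct specification.

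*Step 2: units $2,\ldots,m$.* These units share the same calibration labels. Let $\hat\pi$ be the proportion of nulls among those labels. By (4) and Hoeffding's inequality, $\hat\pi\in[a,a+2\epsilon]$ with probability tending to one. Condition on calibration outcomes for which this holds. The decisions on units $2,\ldots,m$ are then independent, because they use different coordinates of $X$.

Let $k=\lceil d/\epsilon+\epsilon^{-2}\rceil$. By (4), $k=o(n)$. Also,

$$
\delta\le\epsilon k,\qquad\sqrt k\le\epsilon k,\qquad\epsilon^2k\le d\epsilon+2.
$$

The variable $V_{jk}$ is hypergeometric. Writing $f_k$ for the Binomial$(k,\hat\pi)$ mass function,

$$
\Pr(V_{jk}=v)=\frac{f_k(v)\,f_{n-k}(n\hat\pi-v)}{f_n(n\hat\pi)}.
$$

Consider the integers $v\in(ak-\delta-\sqrt k,\ ak-\delta]$. For small $c_1$, there are at least $\sqrt k/2$ of them, and each satisfies $|v-k\hat\pi|\le4\epsilon k$. The proportions $\hat\pi$, $v/k$ and $(n\hat\pi-v)/(n-k)$ then all lie in $[a/2,(1+a)/2]$.

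Stirling's formula gives $\Pr(V_{jk}=v)\ge c_2k^{-1/2}e^{-C\epsilon^2k}$, with $c_2$ and $C$ independent of $c_1$. Summing over $v$,

$$
\Pr(K_j\ge k)\ge c_3e^{-Cd\epsilon}.
$$

The rank of the test score among the $n+1$ scores is uniform and independent of $K_j$. Hence $N=|\mathcal S\setminus\{1\}|$ has conditional mean at least

$$
(m-1)\frac k{n+1}c_3e^{-Cd\epsilon}\ge c_4\frac{m}{n\epsilon^2}e^{-Cd\epsilon}.
$$

Choose $c_1\le\min(1/C,\sqrt{c_4})$. Since $d\epsilon\le c_1\log(1+x)$, the last expression is at least

$$
\frac{c_4}{c_1^2}\cdot\frac{x^2}{(1+x)\log^2(1+x)}\ge1.
$$

Here we used $\log(1+x)\le x/\sqrt{1+x}$. By independence, $\Pr(N\ge1)\ge1-e^{-1}-o(1)$.

*Step 3: unit 1.* Hoeffding's inequality gives $K_1=n$ with probability at least $1-n^{-2}$. In that case unit 1 is selected unless its score is the largest. Thus $\Pr(1\notin\mathcal S)\le n^{-2}+(n+1)^{-1}=o(\epsilon)$.

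The test outcomes are independent of $\mathcal S$. On $\{1\in\mathcal S\}$, the conditional mean of the FDP is

$$
\frac{a-\eta+(a+\epsilon)N}{1+N}\ge a-\eta+\frac\epsilon2I(N\ge1).
$$

Therefore $\mathrm{FDR}\ge a+\{(1-e^{-1})/2-o(1)\}\epsilon$. This exceeds $a+0.3\epsilon$ for large $n$.

**Part (iii).** If $an<1$, nothing is selected. Otherwise, put $u=\sqrt{(n/2)\log(2mn)}$.

We use the one-sided Dvoretzky–Kiefer–Wolfowitz inequality of Massart (1990). It states that an empirical distribution function deviates in a given direction by more than $u/n$ with probability at most $e^{-2u^2/n}$, whenever this bound is at most $1/2$. Apply it to the null counts and to the qualified counts at each threshold.

Outside an event of probability at most $1/n$, every $j$ with $K_j\ge1$ satisfies

$$
\delta\le a(K_j-V_{jK_j})-(1-a)V_{jK_j}\le n\{at_j-\mu_j(t_j)\}+u.
$$

Hence $\mu_j(t_j)\le(a-1/n)t_j$ for all $j$. Lemma 1 gives $\mathrm{FDR}\le(a-1/n)+1/n=a$. ∎

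### S3. Proof of Theorem 2

By (2), every test unit is null with conditional probability at least $p$. Thus $\mathrm{FDR}\ge p\Pr(\mathcal S\ne\varnothing)$.

The variables $B_i=I\{F(Y_i\mid X_i)\le p'\}$ are i.i.d. Bernoulli$(p')$ and independent of the covariates. They satisfy $I(Y_i\le c)\le B_i$ for all $c\in[0,1]$.

Fix an integer $M$. Run Algorithm 1 at threshold $c$ with the labels $B_i$, restricted to $k\le M$, and let $\beta(c)$ be the resulting critical value on the uniform scale. It is no larger than the actual critical value. The thresholds are independent, so

$$
\Pr(\mathcal S=\varnothing\mid\text{calibration data})\le\exp(-m\bar\beta),\qquad
\bar\beta=\int_0^1\beta(c)\,dc.
$$

Let $K^{(M)}$ be the version of $K_\infty$ restricted to $k\le M$. The labels are independent of the order statistics, so $\mathbb E\beta(c)=\mathbb EK^{(M)}/(n+1)$.

For distinct $c,c'\in(0,1)$, the labeled calibration points near $c$ and $c'$, rescaled by $n$, converge to independent marked Poisson processes. Since $\beta(c)$ depends only on the $M$ points nearest to $c$, the variables $n\beta(c)$ and $n\beta(c')$ are asymptotically independent. Their fourth moments are uniformly bounded, because $\beta(c)$ is at most the $M$th uniform order statistic. Their covariance is therefore bounded and tends to zero.

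Dominated convergence gives $\operatorname{Var}(n\bar\beta)\to0$, so $n\bar\beta\to\mathbb EK^{(M)}$ in probability. Letting $M\to\infty$ proves the stated bound. We have $\kappa(p')>0$, which settles the case $\rho=\infty$.

Finally, take $p'=a+\epsilon$, $p=a+\epsilon/2$ and $k=\lceil\epsilon^{-2}\rceil$. By the central limit theorem, $\Pr(\delta+\sum_{i\le k}B_i\le ak)$ has a positive limit as $\epsilon\downarrow0$. Thus $\kappa(p')\ge c\epsilon^{-2}$ for some $c>0$ and all small $\epsilon$. The bound is then at least $(a+\epsilon/2)(1-e^{-c\rho/\epsilon^2})$, which exceeds $a$ for small $\epsilon$. ∎

### S4. Proof of Theorem 3

Write $k=nb$ and $\pi_j=\Pr(Y>c_j)$. Under Condition 2, $\pi_j=(1-q)b_j$, and the number of qualified test units divided by $(1-q)mb$ tends to one in $L^1$. Hence, uniformly over rules,

$$
\mathrm{Power}=\frac1m\sum_j\Pr(j\in\mathcal S\mid Y_{n+j}>c_j)+o(1).
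\tag{5}
$$

**The converse.** There is nothing to prove if $\lambda=0$. Otherwise, fix $\nu>q$ and $\lambda'$ with $\mathcal I(\nu)<\lambda'<\lambda$. Put

$$
p=\frac{\nu}{1-q+\nu},\qquad z=\min(1,1/\nu).
$$

*Step 1: two laws at one threshold.* Split $(0,1)$ into consecutive intervals $J_1,J_2,J_3$. Define a law $Q_{0j}$ for a score and a label by the masses below, with the score uniform within each cell.

| | $J_1$ | $J_2$ | $J_3$ |
|---|---|---|---|
| Qualified | $z\pi_j$ | $(1-z)\pi_j$ | $0$ |
| Null | $z\nu b_j$ | $(1-z)\nu b_j$ | $1-\pi_j-\nu b_j$ |

Under $Q_{0j}$, the null probability given the score is at least $p$.

Define $Q_{1j}$ by placing qualified mass $\pi_j$ and null mass $qb_j$ uniformly on $J_1$. Spread the remaining null mass $1-b_j$ over $J_2\cup J_3$ in proportion to the null mass of $Q_{0j}$. Up to an increasing transformation of the score, $Q_{1j}$ is the law in Condition 2. A rank-based decision has the same distribution under both.

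The laws $Q_{0j}$ and $Q_{1j}$ have the same label marginal. On the support of $Q_{1j}$, their likelihood ratio is

$$
\frac{dQ_{1j}}{dQ_{0j}}=
\begin{cases}
1/z,&\text{qualified, in }J_1,\\
q/(z\nu),&\text{null, in }J_1,\\
1+(z\nu-q)b_j+O(b^2),&\text{null, outside }J_1.
\end{cases}
$$

Under $Q_{1j}$, its logarithm has second moment $O(b)$ and mean

$$
b_j\left\{(1-q)\log\frac1z+q\log\frac q{z\nu}+z\nu-q\right\}+O(b^2)=b\{\mathcal I(\nu)+o(1)\}.
$$

Let $\ell_j$ be the log likelihood ratio of the $n$ calibration pairs. Chebyshev's inequality gives

$$
\max_jQ_{1j}^n(\ell_j>\lambda'k)\to0.
\tag{6}
$$

*Step 2: a joint distribution.* Relabel the units so that $c_1<\cdots<c_m$. Define $P_0$ by keeping the marginal law of $Y$ from Condition 2. Given $Y$, draw the coordinates of $X\in(0,1)^m$ independently, with $X^{(j)}$ drawn from $Q_{0j}$ conditional on the label $I(Y\le c_j)$. Take the working model

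$$
F(c_j\mid X)=(j-1+X^{(j)})/m.
$$

This is nondecreasing in $j$, ranks by $X^{(j)}$ at $c_j$, and satisfies Condition 1.

Condition on the calibration data, on $\xi$, and on each test unit's score at its own threshold. This determines $\mathcal S$, and every test unit is still null with probability at least $p$. A valid rule therefore satisfies

$$
a\ge p\,P_0(\mathcal S\ne\varnothing).
\tag{7}
$$

*Step 3: change of measure.* Let $\mathcal F=\sigma(Y_1,\ldots,Y_n,\xi)$. Under $P_0$, the $m$ decisions are independent given $\mathcal F$.

Let $\Pi_j$ be the probability of $\{j\in\mathcal S,\ \ell_j\le\lambda'k\}$, given $\mathcal F$, in the following experiment. The calibration scores are drawn from $Q_{1j}$ given their labels, and the test score is uniform on $J_1$. Put $\Pi=m^{-1}\sum_j\Pi_j\in[0,1]$. By (5) and (6),

$$
\mathbb E\Pi\ge\mathrm{Power}-o(1).
$$

Since the label marginals agree, $\ell_j$ is also the conditional log likelihood ratio given the labels. Under $P_0$, the test score lies in $J_1$ with probability at least $z\pi_j$ and is uniform there. Consequently, for large $n$,

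$$
\sum_jP_0(j\in\mathcal S\mid\mathcal F)\ge\sum_jz\pi_je^{-\lambda'k}\Pi_j\ge M\Pi,\qquad
M=\tfrac12z(1-q)\,mb\,e^{-\lambda'k}.
$$

We have $M\to\infty$ because $\lambda'<\lambda$. Conditional independence and concavity give

$$
P_0(\mathcal S\ne\varnothing)\ge\mathbb E(1-e^{-M\Pi})\ge(1-e^{-M})\,\mathbb E\Pi\ge\mathrm{Power}-o(1).
\tag{8}
$$

Together with (7), this yields $\limsup\mathrm{Power}\le a/p$. Now let $\nu\uparrow\nu_\lambda$.

For the remark after Theorem 3, note that $P_0(\mathrm{FDP}>a)\ge(p-a)P_0(\mathcal S\ne\varnothing)$ whenever $p>a$, and apply (8).

**Attainability.** If $\lambda=\infty$, select all units with probability $a$. Otherwise, fix $\nu>\nu_\lambda$ and put $p=\nu/(1-q+\nu)$. Fix a small $\tau>0$, and let $\omega=\min\{1,a/(p+\tau)\}$.

At threshold $c_j$, let $A_j$ be the number of qualified calibration units and $T_j$ the largest of their $U_{ij}$. Let $W_j$ be the number of null calibration units below $T_j$. Say that $j$ *passes* if

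$$
(1-q-\tau)k\le A_j\le2k,\qquad W_j\le(q+\tau)k.
$$

Select $j$ if it passes, $U_{n+j,j}\le T_j$ and $\xi\le\omega$. This rule is rank-based and unit-specific.

Under Condition 2, uniformly in $j$, the probability of passing tends to one and $T_j/b_j\to1$ in probability. By (5), the power tends to $\omega$. It remains to prove validity under arbitrary $P$ and $F$.

*Thresholds with $\pi_j<(1-q-2\tau)b$.* The events $\{Y>c_j\}$ are nested. All these counts $A_j$ are therefore bounded by the count at the smallest such threshold. That count is binomial with mean at most $(1-q-2\tau)k$. The probability that any of these units passes tends to zero, uniformly over $P$ and $F$.

*The remaining thresholds.* Call $j$ *bad* if it passes and $\mu:=\mu_j(T_j)>pT_j$. This cannot occur when $\pi_j=1$, so assume $\pi_j<1$. Condition on $A_j=A$ in the passing range.

The variable $Z=(T_j-\mu)/\pi_j$ is the maximum of $A$ independent uniforms. Given $T_j$, the count $W_j$ is Binomial$\{n-A,\ \mu/(1-\pi_j)\}$. Fix $s>0$. Since $A\le2k=o(n)$, Chernoff's bound gives, for large $n$,

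$$
\Pr\{W_j\le(q+\tau)k\mid A,T_j\}\le\exp\{s(q+\tau)k-(1-e^{-s}-\tau)n\mu\}.
$$

When $\mu>pT_j$, we have

$$
T_j\le\frac\mu p\le\frac{e^{\tau n\mu}}{p\tau n},\qquad
n\mu\ge\nu_\tau kZ,\qquad\text{where }\nu_\tau=\nu\left(1-\frac{2\tau}{1-q}\right).
$$

For large $n$, the density of $Z$ at $v\in(0,1]$ is at most $2k\,v^{(1-q-2\tau)k}$. Combining these bounds, for $2\tau<1-e^{-s}$,

$$
\mathbb E\{T_jI(j\text{ is bad})\}\le\frac{2b}{p\tau}\exp(-k\mathcal I_{s,\tau}),
\tag{9}
$$

where

$$
\mathcal I_{s,\tau}=\inf_{0<v\le1}\left\{(1-q-2\tau)\log\frac1v+(1-e^{-s}-2\tau)\nu_\tau v\right\}-s(q+\tau).
$$

If $q>0$, choose $e^{-s}=q/\min(\nu,1)$. At $\tau=0$, the infimum is attained at $v=\min(1,1/\nu)$, and $\mathcal I_{s,0}=\mathcal I(\nu)$. If $q=0$, then $\mathcal I_{s,0}\to\mathcal I(\nu)$ as $s\to\infty$.

In both cases $\mathcal I(\nu)>\lambda$. We can therefore fix $s$ so that $\mathcal I_{s,\tau}>\lambda$ for all sufficiently small $\tau$. The sum of (9) over $j$ then tends to zero, because $\log(mb)=\{\lambda+o(1)\}k$.

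Apply Lemma 1 with $\theta=p$ to the remaining units, and add the probability that a unit of the first kind passes. Uniformly over $P$ and $F$,

$$
\mathrm{FDR}\le\omega\{p+o(1)\}\le a
$$

for all large $n$. Letting $\tau\downarrow0$ and $\nu\downarrow\nu_\lambda$ completes the proof. ∎

### S5. Proof of Theorem 4

All limits in the validity argument are uniform over distributions, working models and thresholds.

Each $t_j$ is Beta$(k+1,n-k)$, so $\mathbb E|t_j/b-1|\to0$. Given $t_j$, the count $V_{jk}$ is Binomial$\{k,\mu_j(t_j)/t_j\}$. Put $\bar V=(mk)^{-1}\sum_jV_{jk}$. The triangle inequality, which needs no independence across thresholds, gives

$$
\frac1{mb}\sum_jt_j\to1,\qquad\frac1{mb}\sum_j\mu_j(t_j)-\bar V\to0\quad\text{in }L^1.
$$

Let $\mathcal C=\{j:U_{n+j,j}\le t_j\}$. Given the calibration data, $|\mathcal C|$ and the number of nulls in $\mathcal C$ are sums of independent indicators. Their means are $\sum_jt_j$ and $\sum_j\mu_j(t_j)$, and their variances are at most $\sum_jt_j$.

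Since $mb\to\infty$, the FDP of $\mathcal C$ equals $\bar V+o_p(1)$. The algorithm selects $\mathcal C$ only when $\bar V\le(q+a)/2$. Its FDR is thus at most $(q+a)/2+o(1)$, which is below $a$ for large $n$.

Under Condition 2, $\bar V\to q$ in probability, so $\mathcal C$ is selected with probability tending to one. A qualified unit belongs to $\mathcal C$ with probability $\mathbb E\min(1,t_j/b_j)\to1$. The claim follows from (5). ∎
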